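# Convergence Analysis of an Adjoint Gauss-Type Proximal Method for Strongly Regular Variational Inequalities without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an adjoint Gauss-type proximal point algorithm (AG-PPA) for the inclusion $0\in f(x)+\partial\varphi(x)$, where $f$ is continuously differentiable but not necessarily monotone, and $\varphi$ is any proper lower semicontinuous convex function. An iteration uses two proximal steps of $\varphi$, one value of $f$ and one product with $f'(x)^*$.

In $\mathbb R^n$, with a proximal parameter larger than $\|f'\|$, we prove that the method converges locally and linearly, uniformly under perturbations of the right-hand side, if and only if the solution is strongly regular. For variational inequalities over polyhedra this condition is the same as metric regularity. We also prove semi-local convergence. When $f'$ is Lipschitz and strong regularity holds uniformly on an explicit region, we obtain a polynomial iteration bound that depends neither on the dimension nor on any further property of $\varphi$.

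The proofs rest on a transposition theorem: $A+\partial\varphi$ is strongly regular if and only if $A^*+\partial\varphi$ is, with the same modulus. This theorem and the convergence estimates also hold in Hilbert spaces, provided that the linear part is a compact perturbation of a positive definite or self-adjoint operator.

## Keywords

Variational Inequalities, Strong Regularity, Metrically Regular Mappings, Proximal Point Method, Gap Function, Local and Semi-Local Convergence

## 1. Introduction

Let $X$ be a real Hilbert space. The problem treated in this paper is to find $x\in X$ with

$$0\in T(x):=f(x)+\partial\varphi(x),\tag{1}$$

where $f:X\to X$ is continuous and $\varphi:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The model contains nonlinear equations, complementarity problems, variational inequalities over arbitrary closed convex sets, and the first-order conditions of smooth nonconvex programs and games.

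The proximal point method of Martinet [1] and Rockafellar [2] solves (1) when $T$ is maximal monotone and has a zero. Aragón Artacho, Dontchev and Geoffroy [3] replaced monotonicity by metric regularity. They took Lipschitz functions $g_k$ with $g_k(0)=0$ and chose the steps from the sets

$$D^k(x):=\{d\in X:\ 0\in g_k(d)+T(x+d)\}.\tag{2}$$

Alom, Rashid and Dey [4], looking for a version suited to computation, added a selection rule.

> **Algorithm 1 (GG-PPA, [4])**
>
> Step 1. Fix $\eta\ge1$ and $x_0\in X$, and let $k=0$.
>
> Step 2. Find $d_k\in D^k(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D^k(x_k))$.
>
> Step 3. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

Their convergence theorem requires $(\eta+3)\kappa\oper{Lip}(g_k)\le1$, where $\kappa$ is the constant of metric regularity. The subproblem in (2) is then a small perturbation of (1), and no procedure for solving it is available from the theory. The subproblem becomes explicit for

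$$g_k(d)=\lambda d+f(x_k)-f(x_k+d).\tag{3}$$

Its solution is then given by the proximal mapping $P(z):=\arg\min_x\{\varphi(x)+\frac\lambda2\|x-z\|^2\}$. With this choice, however, Algorithm 1 diverges even for $T(x)=-x$.

This raises the question whether regularity alone can make a method with explicit steps converge. To answer it, we follow the explicit step by a correction that uses an adjoint.

> **Algorithm 2 (AG-PPA)**
>
> Step 1. Fix $\lambda>0$ and $x_0\in X$, and let $k=0$.
>
> Step 2. Compute $y_k=P(x_k-f(x_k)/\lambda)$, $\;p_k=x_k-y_k$ and $w_k=\lambda p_k-f(x_k)$.
>
> Step 3. With $A_k=f'(x_k)$, or an approximation of it, compute $x_{k+1}=P\big(x_k+(w_k-A_k^*p_k)/\lambda\big)$.
>
> Step 4. Increase $k$ by one and return to Step 2.

Three observations place this algorithm.

1) Step 2 is the step of Algorithm 1 for the choice (3). It supplies the computable residual $f(y_k)+w_k\in T(y_k)$.

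2) If $\varphi=0$, the algorithm is gradient descent on Gauss's least squares function $\frac12\|f\|^2$.

3) In general it is the proximal gradient method for the regularized gap function of Auchmuty [5] and Fukushima [6]. Descent on that function is a classical device, and we claim no novelty for it. Our contribution is its convergence theory.

The classical results on gap functions exclude spurious stationary points by positive definiteness of $f'$, by P-type conditions on product sets, or by a condition imposed at the stationary point itself; see [6] and [7, Chapter 10]. Nonmonotone proximal and splitting methods usually retain a weakened form of monotonicity, such as a weak Minty condition or monotonicity of a pair [8] [9]. Some hypothesis is unavoidable, since general min-max problems need exponentially many queries [10].

The natural hypothesis is Robinson's strong regularity [11]. Under it, Josephy's Newton method [12] converges locally, but each step is another nonmonotone problem of the form (1). Ralph's path search [13] uses pivoting in the polyhedral case. Newton methods with linear subproblems need semismoothness [14], and can fail without it [15]. Klatte and Kummer [16] characterize stability by the convergence of descent schemes whose steps are again auxiliary problems on the graph of $T$. We know of no earlier explicit method with a dimension-free cost bound under strong regularity alone, for general $\varphi$.

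Our results are as follows. In infinite dimensions they require the linear parts to be admissible in the sense of Definition 2. In $\mathbb R^n$ this is no restriction.

- **Transposition (Theorem 1).** At each point of the graph of $\partial\varphi$, the mappings $A+\partial\varphi$ and $A^*+\partial\varphi$ have the same modulus of strong regularity. For normal cones to polyhedra, the qualitative statement follows from the determinant criterion of Robinson [17]. Our proof needs no such criterion.
- **Semi-local and local convergence (Theorem 2, Corollary 1).** Algorithm 2 converges linearly under strong regularity and a Kantorovich-type condition. In finite dimensions, strong regularity is also necessary for uniform local linear convergence.
- **Arbitrary initial residuals (Corollary 2, Theorem 3).** Suppose that, on an explicit region, the modulus of strong regularity is at most $\kappa$, $\|f'\|\le\lambda$ with $\kappa\lambda\ge1$, and $f'$ is $H$-Lipschitz. Then a restarted version reduces the residual from $r_0$ to $\tau$ in

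$$O\Big((\kappa\lambda)^2\big(1+\kappa^2Hr_0+\ln(r_0/\tau)\big)\Big)\tag{4}$$

iterations, with an absolute constant.

The argument uses the algorithm twice. What Algorithm 2 needs is injectivity of the transposed mapping $A^*+\partial\varphi$. Regularity of $A+\partial\varphi$ therefore makes it converge on the *transposed* problem. The limit depends continuously on the right-hand side, so invariance of domain shows that the transposed mapping is locally injective. This gives convergence on the original problem.

Section 2 collects the tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Notations and Preliminary Results

The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. Operators are bounded and linear. We write

$$\Gamma:=\{(x,v)\in X\times X:\ v\in\partial\varphi(x)\}.$$

This set is closed and monotone. By Minty's theorem, $(x,v)\mapsto\lambda x+v$ is a homeomorphism of $\Gamma$ onto $X$. The mapping $P$ is nonexpansive, and $x=P(z)$ means $\lambda(z-x)\in\partial\varphi(x)$.

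**Definition 1.** Let $h:X\to X$ be continuous and $(\bar x,\bar v)\in\Gamma$. The mapping $h+\partial\varphi$ is *strongly regular* at $(\bar x,\bar v)$ with constant $\kappa>0$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $h(\bar x)+\bar v$ such that $b\mapsto(h+\partial\varphi)^{-1}(b)\cap U$ is single-valued and $\kappa$-Lipschitz on $V$. The infimum of such $\kappa$ is denoted by $\operatorname{sreg}(h;\bar x,\bar v)$. It is $+\infty$ if there is none.

The property persists, with the same constant, at nearby points of $\Gamma$. It implies metric regularity, that is, the local estimate $\operatorname{dist}(x,T^{-1}(b))\le\kappa\operatorname{dist}(b,T(x))$. Dontchev and Rockafellar [18] proved that the two properties are equivalent when $X=\mathbb R^n$, $f$ is $C^1$ and $\varphi$ is the indicator function of a convex polyhedron.

**Definition 2.** An operator $A$ is *admissible* if there is a compact operator $C$ such that either $\langle(A+C)z,z\rangle>0$ for all $z\ne0$, or $A+C$ is self-adjoint.

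If $A$ is admissible, so is $A^*$. Every operator on $\mathbb R^n$ is admissible. In a separable space, so is every compact perturbation of a monotone operator.

We recall three known results. The first is Robinson's perturbation theorem; see [11] and [19, Theorem 5F.1].

**Lemma 1.** Let $\operatorname{sreg}(h;\bar x,\bar v)\le\kappa$. If $\tilde h-h$ is $\varepsilon$-Lipschitz near $\bar x$ and $\kappa\varepsilon<1$, then $\operatorname{sreg}(\tilde h;\bar x,\bar v)\le\kappa/(1-\kappa\varepsilon)$.

The second is the Brouwer–Schauder theorem on invariance of domain [20].

**Lemma 2.** Let $V\subset X$ be open, and let $S:V\to X$ be continuous with relatively compact range. If $I+S$ is injective, then $(I+S)(V)$ is open.

The third is Ekeland's principle [21].

**Lemma 3.** Let $\Phi:X\to[0,+\infty]$ be lower semicontinuous, $\Phi(x')<\infty$ and $\sigma>0$. There is a point $x$ with $\Phi(x)+\sigma\|x-x'\|\le\Phi(x')$ and $\Phi(z)\ge\Phi(x)-\sigma\|z-x\|$ for all $z$.

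For $x\in X$, put

$$y(x)=P(x-f(x)/\lambda),\qquad p(x)=x-y(x),\qquad w(x)=\lambda p(x)-f(x).\tag{5}$$

Then $(y(x),w(x))\in\Gamma$. The regularized gap function is the lower semicontinuous function

$$G(x):=\sup_{y\in\operatorname{dom}\varphi}\Big\{\varphi(x)-\varphi(y)+\langle f(x),x-y\rangle-\frac\lambda2\|x-y\|^2\Big\}.$$

With the conjugate $\varphi^*$, we also define

$$Q(x,w):=\varphi(x)+\varphi^*(w)-\langle w,x\rangle\ge0,\qquad E(x,w):=Q(x,w)+\frac1{2\lambda}\|f(x)+w\|^2.$$

For $(x,v),(y,w)\in\Gamma$, the subgradient inequality gives

$$Q(x,w)=\varphi(x)-\varphi(y)-\langle w,x-y\rangle\le\langle v-w,x-y\rangle.\tag{6}$$

**Lemma 4.** Let $x\in\operatorname{dom}\varphi$, and let $y,p,w$ be given by (5).

a) $G(x)=Q(x,w)+\frac\lambda2\|p\|^2=E(x,w)=\min E(x,\cdot)$.

b) $\lambda^2\|p\|^2\le2\lambda G(x)\le\operatorname{dist}(0,T(x))^2$. Moreover, $G(x)=0$ if and only if $0\in T(x)$.

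c) Let $v\in\partial\varphi(x)$, let $B$ be an operator, and put $\xi=Bp+v-w$. If $\|p\|\le\kappa\|\xi\|$, then

$$G(x)\le\big(\kappa+\kappa^2\|B\|+\kappa^2\lambda/2\big)\|\xi\|^2.\tag{7}$$

**Proof.** The supremum defining $G(x)$ is attained at $y$. Substituting $f(x)=\lambda p-w$ gives the first two equalities in a). The relation $x-(f(x)+w)/\lambda=y\in\partial\varphi^*(w)$ says that $w$ minimizes the convex function $E(x,\cdot)$.

The inequalities in b) follow because $Q\ge0$, and $Q(x,v)=0$ for $v\in\partial\varphi(x)$. If $G(x)=0$, then $p=0$, so $-f(x)=w\in\partial\varphi(x)$.

For c), inequality (6) gives $Q(x,w)\le\langle\xi-Bp,p\rangle\le\|\xi\|\|p\|+\|B\|\|p\|^2$. Now use a). ∎

The next lemma turns a continuous choice of solutions into local uniqueness. This use of invariance of domain is familiar for equations in $\mathbb R^n$; see [15] [19].

**Lemma 5.** Let $h$ be continuous, $(\bar x,\bar v)\in\Gamma$ and $\bar b=h(\bar x)+\bar v$. Suppose that, for some compact operator $C$, the mapping $J(x,v)=h(x)+Cx+v$ is injective on a neighborhood $W$ of $(\bar x,\bar v)$ in $\Gamma$. Let $s$ be a continuous selection of $(h+\partial\varphi)^{-1}$ near $\bar b$ with $s(\bar b)=\bar x$. Then there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar b$ such that $(h+\partial\varphi)^{-1}(b)\cap U=\{s(b)\}$ for all $b\in V$.

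**Proof.** Put $\Sigma(b)=(s(b),b-h(s(b)))$. This mapping is injective. Choose an open ball $V_0$ about $\bar b$ on which $s$ is bounded and $\Sigma$ takes values in $W$. Then $J\circ\Sigma=I+Cs$ is injective on $V_0$, so $J(\Sigma(V_0))$ is open by Lemma 2.

Let $b\in h(x)+\partial\varphi(x)$, with $(x,b)$ close to $(\bar x,\bar b)$. The point $(x,b-h(x))$ lies in $W$, and its image under $J$ lies in $J(\Sigma(V_0))$. Hence the point equals $\Sigma(b')$ for some $b'\in V_0$. It follows that $b'=b$ and $x=s(b)$. ∎

The last lemma passes from pointwise regularity to an inequality for pairs of points. It follows the path-lifting argument of Hadamard and John [22].

**Lemma 6.** Let $\|B\|\le\lambda$, $\Pi(x,v)=Bx+v$, $(y,w)\in\Gamma$ and $\kappa,\rho>0$. Suppose that $\operatorname{sreg}(B;\cdot,\cdot)\le\kappa$ on

$$\Omega=\{(x',v')\in\Gamma:\ \|x'-y\|\le\kappa\rho,\ \ \|\Pi(x',v')-\Pi(y,w)\|\le\rho\}.$$

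Then $\Pi(\Omega)$ contains the open ball of radius $\rho$ about $\Pi(y,w)$. Moreover,

$$\|x-y\|\le\kappa\|B(x-y)+v-w\|$$

for all $(x,v)\in\Gamma$ with $\sqrt2\,\|\lambda(x-y)+v-w\|<\rho$.

**Proof.** The mapping $\Pi:\Gamma\to X$ is a local homeomorphism at each point of $\Omega$. Put $\bar b=\Pi(y,w)$ and let $\|z\|<\rho$. The segment $\bar b+tz$ has, for small $t\ge0$, a unique continuous lift in $\Omega$ starting at $(y,w)$.

As long as the lift exists, its first component is $\kappa\|z\|$-Lipschitz in $t$. Its second component is therefore Lipschitz too, and both inequalities defining $\Omega$ remain strict for $t\le1$. Since $\Gamma$ is complete, the lift extends to $[0,1]$.

Call its endpoint $\Sigma(\bar b+z)$. Its first component lies within $\kappa\|z\|$ of $y$. The lifted path is covered by finitely many local inverses of $\Pi$, and the same inverses lift all nearby segments. Thus $\Sigma$ is continuous.

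Now define the path $\gamma(t)=(x_t,v_t)\in\Gamma$ by $\lambda x_t+v_t=(1-t)(\lambda y+w)+t(\lambda x+v)$. Monotonicity gives

$$\lambda^2\|x_t-y\|^2+\|v_t-w\|^2\le\|\lambda(x-y)+v-w\|^2.$$

Hence $\|\Pi(\gamma(t))-\bar b\|<\rho$ on $[0,1]$. The set of $t$ with $\gamma(t)=\Sigma(\Pi(\gamma(t)))$ contains $0$ and is closed. It is also open, because $\Pi$ is locally injective at points of $\Omega$. So it contains $1$, which proves the inequality. ∎

## 3. Convergence Analysis of AG-PPA

For an operator $A$, a number $\varepsilon\ge0$ and a ball $\mathbb B$, we use the following condition:

$$\begin{gathered}\|A\|\le\lambda;\qquad f\text{ is }\lambda\text{-Lipschitz and }f-A\text{ is }\varepsilon\text{-Lipschitz on }\mathbb B;\\ \|A_k\|\le\lambda\ \text{ and }\ \|A_k-A\|\le\varepsilon\ \text{ whenever }x_k\in\mathbb B.\end{gathered}\tag{8}$$

It does not require differentiability, since one may take $A_k=A$.

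We first prove convergence under a hypothesis on the transposed mapping. The length estimate follows the usual pattern for descent methods [23].

**Lemma 7.** Let $\kappa,r>0$, $K=\kappa\lambda\ge1$, $40\kappa\varepsilon\le1$ and $\operatorname{dist}(0,T(x_0))\le r$. Let (8) hold on $\mathbb B=\mathbb B_{30\kappa r}(x_0)$. Suppose that

$$\|x-y\|\le\kappa\|A^*(x-y)+v-w\|\tag{9}$$

for all $(x,v),(y,w)\in\Gamma$ satisfying

$$y\in\mathbb B,\qquad\|f(y)+w\|\le2r,\qquad\lambda\|x-y\|\le2r,\qquad\|v-w\|\le2r.\tag{10}$$

Then the points $x_k,y_k$ of Algorithm 2 stay in $\mathbb B$ and converge to a solution $x^*$ of (1). With $q_0=\exp(-1/(202K^2))$,

$$\|x_k-x^*\|\le29\kappa r\,q_0^k,\qquad\|f(y_k)+w_k\|\le2r\,q_0^k.\tag{11}$$

**Proof.** Put $G_k=G(x_k)$, $d_k=x_{k+1}-x_k$ and $c=4\sqrt{101}\,K/\sqrt\lambda$. By Lemma 4, $G_0\le r^2/(2\lambda)$, so $c\sqrt{G_0}\le29\kappa r$. We show by induction that

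$$\sum_{j<k}\|d_j\|\le c\big(\sqrt{G_0}-\sqrt{G_k}\big).\tag{12}$$

This is trivial for $k=0$. Assume it for $k$, and write $p,w,d$ for $p_k,w_k,d_k$. Then $G_k\le G_0$, $\|x_k-x_0\|\le29\kappa r$ and $\|p\|\le r/\lambda\le\kappa r$.

Step 3 of the algorithm says that

$$v:=w-A_k^*p-\lambda d\in\partial\varphi(x_{k+1}).$$

Consequently,

$$Q(x_{k+1},w)-Q(x_k,w)\le\langle v-w,d\rangle=-\langle p,A_kd\rangle-\lambda\|d\|^2.\tag{13}$$

Since $Q\ge0$, we obtain $\lambda\|d\|^2\le Q(x_k,w)+\lambda\|p\|\|d\|\le G_k+\frac\lambda2\|d\|^2$. Thus $\|d\|\le r/\lambda$, and both $y_k$ and $x_{k+1}$ lie in $\mathbb B$.

We have $x_{k+1}-y_k=p+d$ and

$$\|v-w\|\le\lambda(\|p\|+\|d\|),\qquad\|f(y_k)+w\|\le2\lambda\|p\|.\tag{14}$$

So the points $(x_{k+1},v)$ and $(y_k,w)$ satisfy (10). Moreover,

$$A^*(p+d)+v-w=(A-A_k)^*p+(A^*-\lambda I)d.$$

By (9), $\|p\|-\|d\|\le\kappa\varepsilon\|p\|+2K\|d\|$. Therefore

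$$\|p\|\le\tfrac{40}{13}K\|d\|.\tag{15}$$

Let $\Delta=f(x_{k+1})-f(x_k)$. Then $f(x_{k+1})+w=\lambda p+\Delta$, while $\|\Delta\|\le\lambda\|d\|$ and $\|\Delta-A_kd\|\le2\varepsilon\|d\|$. Lemma 4 a), (13) and (15) give

$$\begin{aligned}G_{k+1}-G_k&\le E(x_{k+1},w)-E(x_k,w)\\&\le-\lambda\|d\|^2+\langle p,\Delta-A_kd\rangle+\frac{\|\Delta\|^2}{2\lambda}\\&\le-\frac\lambda2\|d\|^2+2\varepsilon\|p\|\|d\|\le-\frac\lambda4\|d\|^2.\end{aligned}\tag{16}$$

On the other hand, by (6), (14) and (15),

$$G_{k+1}\le\langle v-w,p+d\rangle+\frac{\|\lambda p+\Delta\|^2}{2\lambda}\le\frac{3\lambda}2(\|p\|+\|d\|)^2\le25\lambda K^2\|d\|^2.$$

With (16), this yields $G_{k+1}\le100K^2(G_k-G_{k+1})$, and hence

$$G_k\le101K^2(G_k-G_{k+1}).\tag{17}$$

Since $G_k-G_{k+1}\le2\sqrt{G_k}\,(\sqrt{G_k}-\sqrt{G_{k+1}})$, it follows from (16) and (17) that

$$\|d_k\|\le\frac2{\sqrt\lambda}\sqrt{G_k-G_{k+1}}\le c\big(\sqrt{G_k}-\sqrt{G_{k+1}}\big).$$

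This completes the induction. It also shows that $x_k$ has a limit $x^*$ with $\|x_k-x^*\|\le c\sqrt{G_k}$.

By (17), $G_k\le q_0^{2k}G_0$. The bounds (11) follow from this, (14) and Lemma 4 b). Finally, $(y_k,w_k)\to(x^*,-f(x^*))$, and this point belongs to the closed set $\Gamma$. ∎

We now apply Lemma 7 to the transposed problem.

**Theorem 1 (Transposition).** Let $A$ be admissible. For every $(\bar x,\bar v)\in\Gamma$,

$$\operatorname{sreg}(A^*;\bar x,\bar v)=\operatorname{sreg}(A;\bar x,\bar v).$$

**Proof.** By symmetry, it suffices to assume that $A+\partial\varphi$ is strongly regular at $(\bar x,\bar v)$ with constant $\kappa$, and to prove $\operatorname{sreg}(A^*;\bar x,\bar v)\le\kappa$. There is a neighborhood $W$ of $(\bar x,\bar v)$ in $\Gamma$ such that

$$\|x-y\|\le\kappa\|A(x-y)+v-w\|\qquad\text{for all }(x,v),(y,w)\in W.\tag{18}$$

Put $\bar b=A^*\bar x+\bar v$ and $f_b(x)=A^*x-b$.

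*A continuous selection.* Fix $\lambda\ge\max\{\|A\|,1/\kappa\}$. For $\|b-\bar b\|\le r$, run Algorithm 2 on $f_b+\partial\varphi$ from $x_0=\bar x$, with $A_k=A^*$. Condition (8) holds with $A^*$ in place of $A$ and $\varepsilon=0$.

Every pair of points satisfying (10) lies within a fixed multiple of $r$ from $(\bar x,\bar v)$. Indeed,

$$\|w-\bar v\|\le\|f_b(y)+w\|+\lambda\|y-\bar x\|+\|b-\bar b\|.$$

For small $r$ these points lie in $W$, and (18) is exactly hypothesis (9) for the operator $A^*$.

By Lemma 7, the iterates converge to a point $s(b)\in(A^*+\partial\varphi)^{-1}(b)$, uniformly in $b\in\mathbb B_r(\bar b)$. Each iterate is continuous in $b$, so $s$ is continuous. For $b=\bar b$ the sequence is constant, so $s(\bar b)=\bar x$.

*Local uniqueness.* Suppose first that $A+C$ is positive definite for a compact $C$. By monotonicity of $\Gamma$, the mapping $(x,v)\mapsto A^*x+Cx+v$ is injective on $\Gamma$.

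In the other case of Definition 2, the operator $C:=A-A^*$ is compact. With this $C$, the same mapping equals $Ax+v$, which is injective on $W$ by (18).

In both cases Lemma 5 shows that, for $b$ near $\bar b$, the point $s(b)$ is the only solution in a fixed neighborhood of $\bar x$.

*The Lipschitz constant.* Let $\kappa'>\kappa$. Keep $s$, but now take $\lambda$ so large that

$$c_\lambda:=\kappa+\kappa^2\|A\|+\kappa^2\lambda/2<\kappa'^2\lambda/2.$$

Let $b,b'$ be near $\bar b$. Form $G$ and $E$ for $f_b$, and put $\Phi=\sqrt{2\lambda G}$. By Lemma 4 b), $\Phi(s(b'))\le\|b-b'\|$. Lemma 3 provides a point $x$ with

$$\Phi(x)+\|x-s(b')\|/\kappa'\le\|b-b'\|\tag{19}$$

and $\Phi(z)\ge\Phi(x)-\|z-x\|/\kappa'$ for all $z$. Let $y,p,w$ be given by (5) at $x$. Then

$$2\lambda E(z,w)\ge\Phi(z)^2\ge2\lambda E(x,w)-\frac{2\Phi(x)}{\kappa'}\|z-x\|\qquad\text{for all }z.$$

The function $E(\cdot,w)$ is convex, because $f_b$ is affine. Its subdifferential at $x$ is $\partial\varphi(x)-w+Ap$. By the sum rule, there is $v\in\partial\varphi(x)$ such that $\xi=Ap+v-w$ satisfies

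$$\|\xi\|\le\Phi(x)/(\lambda\kappa').$$

As $b,b'\to\bar b$, inequality (19) gives $x\to\bar x$, $p\to0$ and $\xi\to0$. Hence $w\to\bar v$ and $v\to\bar v$. So for $b,b'$ in a small ball about $\bar b$, inequality (18) applies and gives $\|p\|\le\kappa\|\xi\|$. By (7),

$$\Phi(x)^2\le2\lambda c_\lambda\|\xi\|^2\le\frac{2c_\lambda}{\lambda\kappa'^2}\,\Phi(x)^2.$$

The last factor is less than one, so $\Phi(x)=0$. Thus $x$ is a solution for $b$, and local uniqueness gives $x=s(b)$. Now (19) reads $\|s(b)-s(b')\|\le\kappa'\|b-b'\|$. Since $\kappa'>\kappa$ was arbitrary, the proof is complete. ∎

The semi-local theorem below does not assume that a solution exists.

**Theorem 2.** Let $A$ be admissible, $\kappa,r>0$ and $K=\kappa\lambda\ge1$. Put $\mathbb B=\mathbb B_{40\kappa r}(x_0)$, and suppose that

a) $\operatorname{dist}(0,T(x_0))\le r$;

b) condition (8) holds on $\mathbb B$, with $50\kappa\varepsilon\le1$;

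c) $\operatorname{sreg}(f;x,v)\le\kappa$ for all $(x,v)\in\Gamma$ with $x\in\mathbb B$ and $\|f(x)+v\|\le21Kr$.

Then the points $x_k,y_k$ of Algorithm 2 stay in $\mathbb B$ and converge to a solution $x^*$ of (1). With $q=\exp(-1/(220K^2))$,

$$\|x_k-x^*\|\le30\kappa r\,q^k,\qquad\|f(y_k)+w_k\|\le2r\,q^k.\tag{20}$$

**Proof.** Put $\kappa'=\frac{50}{49}\kappa$ and $K'=\kappa'\lambda$. Then $40\kappa'\varepsilon\le1$. We verify (9) with the constant $\kappa'$.

Let $(x,v),(y,w)\in\Gamma$ satisfy (10) for the ball $\mathbb B_{30\kappa'r}(x_0)$. Form the set $\Omega$ of Lemma 6 with $B=A^*$, the constant $\kappa'$ and $\rho=6r$. Every $(x',v')\in\Omega$ satisfies $\|x'-x_0\|\le36\kappa'r<40\kappa r$ and $\|v'-w\|\le6r+6K'r$. Hence

$$\|f(x')+v'\|\le\|f(y)+w\|+\lambda\|x'-y\|+\|v'-w\|\le8r+12K'r\le21Kr.$$

By c) and Lemma 1, $\operatorname{sreg}(A;x',v')\le\kappa'$. By Theorem 1, $\operatorname{sreg}(A^*;x',v')\le\kappa'$.

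Since $\sqrt2\,\|\lambda(x-y)+v-w\|\le4\sqrt2\,r<\rho$, Lemma 6 gives (9). Lemma 7 now applies. It yields (20), because $29\kappa'\le30\kappa$ and $202K'^2\le220K^2$. ∎

The local result has a converse. Below, running the algorithm for $b\in T(x)$ means replacing $f$ by $f-b$.

**Corollary 1.** Let $f$ be $C^1$, let $0\in T(\bar x)$, and let $f'(\bar x)$ be admissible. Fix any $\lambda>\|f'(\bar x)\|$, and take $A_k=f'(x_k)$. Consider the following statements.

1) $T$ is strongly regular at $(\bar x,-f(\bar x))$.

2) There are $\delta,M>0$ and $q\in(0,1)$ with the following property. Whenever $b_0\in T(x_0)$ and $\|x_0-\bar x\|,\|b_0\|,\|b\|\le\delta$, Algorithm 2 for $b\in T(x)$, started at $x_0$, converges to a point $x^*\in T^{-1}(b)$, and

$$\|x_k-x^*\|\le Mq^k\|b-b_0\|\qquad\text{for all }k\ge0.\tag{21}$$

Then 1) implies 2). If $X=\mathbb R^n$, the two are equivalent. If in addition $\varphi$ is the indicator function of a convex polyhedron, both are equivalent to metric regularity of $T$ at $\bar x$ for $0$.

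**Proof.** Assume 1), with a constant $\kappa\ge1/\lambda$. Put $A=f'(\bar x)$ and $\varepsilon=1/(50\kappa)$. Condition (8) holds on a ball about $\bar x$.

If $b=b_0$, the sequence is constant. Otherwise apply Theorem 2 to $f-b$ with $r=\|b-b_0\|\le2\delta$. The points occurring in c) lie within a fixed multiple of $\delta$ from $(\bar x,-f(\bar x))$. So all hypotheses hold when $\delta$ is small, and 2) follows.

Now assume 2), with $X=\mathbb R^n$. Let $s(b)$ be the limit obtained from $x_0=\bar x$ and $b_0=0$. The iterates are continuous in $b$ and converge uniformly. Hence $s$ is continuous, and $s(0)=\bar x$.

The mapping $f+\lambda I$ is strictly monotone near $\bar x$. Lemma 5 with $C=\lambda I$ shows that $s(b)$ is the only solution near $\bar x$. For small $b$ and $b_0$, start the algorithm at $s(b_0)$. By (21) with $k=0$, its limit is near $\bar x$, so it equals $s(b)$. The same inequality gives $\|s(b)-s(b_0)\|\le M\|b-b_0\|$, which proves 1).

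The last assertion follows from the theorem of [18] quoted in Section 2. ∎

The restriction on the initial residual is harmless. Any point $x$ near $\bar x$ can be replaced by $y(x)$, whose residual $f(y(x))+w(x)$ tends to zero as $x\to\bar x$. Note also that the proof of necessity uses only the continuity of the iterates in $b$. In $\mathbb R^n$, therefore, no method with continuous steps has property 2) on a larger class of problems.

For affine $f$ the convergence is global.

**Corollary 2.** Let $f(x)=Ax-b$ with $A$ admissible. Suppose that $(A+\partial\varphi)^{-1}$ is single-valued and $\kappa$-Lipschitz on $X$. Then so is $(A^*+\partial\varphi)^{-1}$. If $\lambda\ge\max\{\|A\|,1/\kappa\}$ and $A_k=A$, then (20) holds for every $x_0\in\operatorname{dom}\partial\varphi$, with $r=\operatorname{dist}(0,T(x_0))$.

**Proof.** By Theorem 1, Lemma 6 applies to $B=A^*$ with every $\rho>0$. This gives surjectivity of $A^*+\partial\varphi$ and the Lipschitz bound for its inverse. The second assertion is Theorem 2 with $\varepsilon=0$. ∎

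For nonlinear $f$, a large initial residual is removed in stages. Given $u_0\in T(z_0)$ and $r>0$, put $m=\lceil305K^2\rceil$. The *restarted algorithm* proceeds as follows for $j=0,1,\dots$

- If $\|u_j\|>r$, put $b_j=(1-r/\|u_j\|)u_j$. Run Algorithm 2 for $b_j\in T(x)$ from $z_j$ until $y_m$ is computed. Set $z_{j+1}=y_m$ and $u_{j+1}=f(y_m)+w_m\in T(z_{j+1})$.
- If $\|u_j\|\le r$, run Algorithm 2 for (1) from $z_j$, with no further restarts.

**Theorem 3.** Let $f$ be $C^1$, $u_0\in T(z_0)$, $r_0=\|u_0\|>0$, $H>0$ and $K=\kappa\lambda\ge1$. Put $\mathbb B=\mathbb B_{120\kappa r_0}(z_0)$, and suppose that

a) on $\mathbb B$, the derivative $f'$ is $H$-Lipschitz, has admissible values and satisfies $\|f'\|\le\lambda$;

b) $\operatorname{sreg}(f;x,v)\le\kappa$ for all $(x,v)\in\Gamma$ with $x\in\mathbb B$ and $\|f(x)+v\|\le22Kr_0$.

Take $r=\min\{r_0,1/(2000\kappa^2H)\}$ and $A_k=f'(x_k)$. Then the restarted algorithm converges to a solution of (1). For $0<\tau\le r_0$, it produces $y$ and $u\in T(y)$ with $\|u\|\le\tau$ within the number of iterations given in (4).

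**Proof.** We claim that, at the start of every stage,

$$\|u_j\|\le r_0-jr/2,\qquad\|z_j-z_0\|\le40\kappa rj.\tag{22}$$

This is true for $j=0$. If it holds for $j$, then $jr\le2r_0$, so $\mathbb B_{40\kappa r}(z_j)\subset\mathbb B$. On this smaller ball, (8) holds with $A=f'(z_j)$ and $\varepsilon=40\kappa rH\le1/(50\kappa)$.

Put $b_j=0$ in the final stage. In every stage, $\|u_j-b_j\|\le r$ and $\|b_j\|+21Kr\le22Kr_0$. Hence Theorem 2 applies to $f-b_j$. In a stage that is not final, it gives $\|z_{j+1}-z_j\|\le40\kappa r$ and

$$\|u_{j+1}\|\le\|b_j\|+2rq^m\le\|u_j\|-r/2.$$

This proves (22).

Thus at most $2r_0/r\le2+4000\kappa^2Hr_0$ stages precede the final one, and each takes at most $m+1$ iterations. By (20), the final stage converges to a solution. Its residual is at most $\tau$ once $k\ge220K^2\ln(2r/\tau)$. ∎

## 4. Numerical Illustration

The first example is small enough to be computed exactly.

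**Example 1.** Let $X=\mathbb R^2$, let $\varphi$ be the indicator function of $\{(a,c):c\ge0\}$, and let

$$f(x)=Ax,\qquad A=\begin{pmatrix}-1&1\\0&1\end{pmatrix}.$$

The inclusion $(b_1,b_2)\in T(a,c)$ has the unique solution $c=\max\{b_2,0\}$, $a=c-b_1$. So Corollary 2 applies, with $\kappa=\lambda=2$.

The axis $c=0$ is invariant under the standard methods. On it, the projection method with step $t>0$ multiplies $a$ by $1+t$, and the extragradient method multiplies it by $1+t+t^2$. Both diverge for every step size when $a\neq0$. Algorithm 1 with $g_k(d)=\mu d$, $\mu>0$, multiplies $a$ by $\mu/(\mu-1)$. It converges only for $\mu<1/2$, where its subproblem is nonmonotone.

For $c\ge0$, Algorithm 2 with $\lambda=2$ gives $p_k=Ax_k/2$, $w_k=0$ and the update

$$(a,c)\mapsto\Big(\frac{3a+c}4,\ \max\Big\{\frac{a+2c}4,\,0\Big\}\Big).$$

Table 1 lists the iterates from $(-4,3)$.

**Table 1.** Iterates of Algorithm 2 in Example 1, rounded.

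| $k$ | $x_k$ | $G(x_k)$ |
|---|---|---|
| 0 | $(-4.0000,\ 3.0)$ | 14.50000 |
| 1 | $(-2.2500,\ 0.5)$ | 1.95313 |
| 2 | $(-1.5625,\ 0)$ | 0.61035 |
| 3 | $(-1.1719,\ 0)$ | 0.34332 |
| 10 | $(-0.1564,\ 0)$ | 0.00612 |
| 20 | $(-0.0088,\ 0)$ | 0.00002 |

The next example, a winding map of a familiar kind, shows that metric regularity cannot replace strong regularity for general $\varphi$.

**Example 2.** On $\mathbb R^2=\mathbb C$, let $\psi(te^{i\theta})=t^2\cos3\theta$. Its gradient is Lipschitz, so $\varphi=\psi+\frac\mu2\|\cdot\|^2$ is convex for large $\mu$. With $f(x)=-\mu x$,

$$T(te^{i\theta})=t\,(2\cos3\theta-3i\sin3\theta)\,e^{i\theta}=t\,a(\theta)e^{i\beta(\theta)}.$$

Here $2\le a\le3$, $\beta'=1-18/a^2\in[-7/2,-1]$ and $\beta(\theta+2\pi)=\beta(\theta)-4\pi$. Hence $T$ is a bi-Lipschitz homeomorphism followed by $te^{i\theta}\mapsto te^{-2i\theta}$. It is metrically regular at the origin, but it is two-to-one away from the origin. By Corollary 1 and the remark after it, property 2) fails for every method with continuous steps.

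**Example 3.** Theorem 1 does not extend from subdifferentials to all maximal monotone mappings. Let both $A$ and $S$ be the rotation of the plane through a right angle. Then $S$ is maximal monotone and $A+S$ is invertible, but $A^*+S=0$.

## 5. Conclusions

For variational inequalities in $\mathbb R^n$ with a $C^1$ mapping, strong regularity alone makes an explicit proximal method converge locally at a linear rate. It is also necessary if the convergence is to be uniform in the right-hand side. No monotonicity is used, and the convex term need not be polyhedral or semismooth. For complementarity problems, the metric regularity assumed in [3] [4] is therefore enough for a method whose steps are two projections. The reason is the invariance of strong regularity under transposition.

Two questions remain open. We do not know whether the factor $(\kappa\lambda)^2$ in (4) can be reduced to $\kappa\lambda$, as it can for linear equations. We also do not know whether Theorem 1 holds in infinite dimensions without admissibility.
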